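# On the Computational Cost of Stationary Strategies in Two-Player Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Every finite $\gamma$-discounted zero-sum Markov Game (MG) has an optimal stationary strategy. This paper shows that stationarity can nevertheless be exponentially expensive. Let $H=1/(1-\gamma)$. We construct fully observed games, accessed through a simulator, in which blindly alternating two actions is optimal from the initial state. Yet every stationary strategy loses $\Omega(H)$ unless its size is $2^{\Omega(H/\log H)}$, even with unlimited training and with simulator calls at each move. These games have two actions per player and polynomial concentrability, and the opponent comes from a known list of fewer than $H$ simple strategies. No such gap exists in Markov Decision Processes (MDPs).

A second simulator construction, with many opponent actions, shows that the strategies returned by Non-Stationary Value Iteration cannot always be merged into a small stationary strategy without multiplying the loss by order $H$. Finally, we consider games given by circuits. There, periodic strategies can always be made stationary, at a cost polynomial in the description, the horizon and the inverse accuracy, if and only if PSPACE $\subseteq$ P/poly. For exponential horizons, the separation is unconditional against short deterministic programs that compute action probabilities.

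## 1 Introduction

Reinforcement learning in two-player games usually searches for a stationary strategy, that is, a map from the current state to a distribution over actions. Shapley's theorem [22] justifies this choice, since one such map is optimal. In a large game, however, the map must be a program of moderate size, for instance a network combined with simulations. Shapley's theorem does not say whether stationarity is harmless among such programs.

Non-stationary strategies entered approximate dynamic programming as a way to limit error propagation [2, 20]. Pérolat, Piot, Scherrer and Pietquin [19] extended them to MGs. With errors of size $\epsilon$, their Non-Stationary Value Iteration (NSVI) cycles through the last $m$ greedy strategies and loses $O(\epsilon H/(1-\gamma^m))$ instead of $O(\epsilon H^2)$. They observe that cycling resembles averaging, and ask whether this resemblance has a general formulation. Behind this lies a basic question. Is non-stationarity only a convenience of certain algorithms, or can a cheap periodic strategy achieve what no cheap stationary strategy can?

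In MDPs it is a convenience. Policy switching [4] turns a periodic policy into a stationary one that is almost as good, using polynomially many rollouts per move. Error propagation linear in $H$ is also known for stationary policies [24].

The main contribution of this paper is to show that games behave differently. Our periodic strategy is always the simplest possible one: at time $t$, play action $t \bmod m$.

1. In the simulator model, period 2 can beat every stationary strategy of subexponential size. This happens with two actions per player, polynomial concentrability and a short known list of opponents (Theorem 1).
2. In the same model, if the opponent has many actions, stationarity can multiply the loss by order $H$, which is the worst possible factor. This applies to outputs of NSVI, and $m$ stored strategies cannot always be replaced by $m-1$ small ones (Theorem 2 and Corollary 1).
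3. For games given by circuits, a conversion with cost polynomial in the description, the horizon and the inverse accuracy exists exactly when PSPACE $\subseteq$ P/poly (Theorem 3).
4. For such games with exponential horizon, a separation from short deterministic programs holds without any complexity assumption (Theorem 4).

Non-stationarity is known to help under partial observation [23], and memory is needed in undiscounted games [11]. In those settings, good stationary strategies may not exist at all. In general-sum and networked games, stationary equilibria exist but are hard to find [7, 18]. King, Fern and Hostetler [15] study policy switching against an adversary and show that its natural minimax version can fail.

Two other works are closer in technique. Allender et al. [1] use interactive proofs to show that factored MDPs may have no small good policy unless PSPACE $\subseteq$ P/poly. In our games a trivial good strategy exists, and the cost comes from stationarity alone. Halpern, Pass and Seeman [10] use commitments to show that a player's internal state matters in computational games. To our knowledge, the separations proved here are new.

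Section 2 gives the notation and the models of computation. Section 3 states the results, and Section 4 compares their scope. All proofs are in the appendices.

## 2 Background

An MG is a tuple $(S,(A^1(s))_s,(A^2(s))_s,p,r,\gamma)$ with finite state and action sets and rewards in $[-1,1]$. Player 1 maximizes the expected discounted reward and Player 2 minimizes it. The game is *turn-based* if at most one player has a choice at each state.

We write $v_{\pi,\nu}$ for the value of a pair of strategies, and $v_\pi=\inf_\nu v_{\pi,\nu}$, where $\nu$ may depend on the history. The optimal value is $v^*$, and the *loss* of $\pi$ is $v^*-v_\pi$. For stationary $\mu$ and $\nu$, the Bellman operators are
$$\mathcal T_{\mu,\nu}v=r_{\mu,\nu}+\gamma\mathcal P_{\mu,\nu}v,\qquad \mathcal T_\mu v=\min_\nu\mathcal T_{\mu,\nu}v,\qquad \mathcal Tv=\max_\mu\mathcal T_\mu v .$$

A *periodic* strategy $(\mu_0,\dots,\mu_{m-1})$ plays $\mu_{t\bmod m}$ at time $t$. If $v_i$ is its value when started at phase $i$, then $v_i=\mathcal T_{\mu_i}v_{i+1}$, with indices modulo $m$ [19]. The *clock strategy* $\chi_m$ plays action $t\bmod m$ whenever Player 1 has a choice.

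A strategy has *$k$ components* if at each time it plays one of $k$ fixed stationary strategies. The component may be selected by any rule depending on the history, and we do not charge for this rule. Stationary strategies have one component, and strategies of period $k$ have $k$.

**The simulator model.** A simulator takes any state and pair of actions, and returns the reward and a fresh sample of the next state. A strategy has *size* at most $N$ if its components are sampled by a randomized circuit, described by at most $N$ bits, with at most $N$ simulator gates. The circuit receives the state and the index of the component, and uses fresh randomness at each move. It may depend on the game in any way, so training is free.

**Explicit games.** A game is *explicit of size $N$* if each player has at most $N$ actions, and $N$ bits describe $\gamma$ and a randomized circuit implementing the simulator.

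## 3 The Cost of Stationarity

### 3.1 When Averaging Works

We first recall what can be done. Parts (a) and (b) below are the policy switching argument of [4], and part (c) is standard.

**Proposition 1.** *Let $\pi=(\mu_0,\dots,\mu_{m-1})$ have phase values $v_i$, and let $\bar v=\max_i v_i$.*

*(a) For weights $\lambda(\cdot|s)$, let $\mu(\cdot|s)=\sum_i\lambda(i|s)\mu_i(\cdot|s)$ and $g=\max_s\big(\bar v(s)-\sum_i\lambda(i|s)v_i(s)\big)$. Then $v_\mu\ge\bar v-Hg$.*

*(b) In an MDP, there is a stationary $\mu$ with $v_\mu\ge v_\pi-\epsilon$ whose size is polynomial in the size of $\pi$, the bit length of states, $m$, $H$ and $1/\epsilon$.*

*(c) If $\pi$ has loss at most $\epsilon$ at every state, then $\mu_0$ has loss at most $H\epsilon$ at every state.*

*Proof.* See Appendix A. □

**Remark 1.** A weighted average therefore always matches the cycle, provided that the weights follow the phase values. In an MDP these values come from rollouts. In an MG they are values of best responses. The results below rule out any general shortcut around this difficulty.

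### 3.2 A Short List of Opponents

Against one known stationary opponent of small size, the game is an MDP and Proposition 1(b) applies. One might expect a short list of opponents to be as easy. It is not.

**Theorem 1.** *Let $K\ge8$ be a power of two and let $H\ge2K\log_2K$. There is a turn-based MG with two actions per player, states of $O(K)$ bits and an initial state $s_0$, together with $K$ stationary opponents of size polynomial in $K$, such that:*

*(a) $v_{\chi_2}(s_0)=v^*(s_0)=0$;*

*(b) in the simulator model, every stationary $\mu$ of size at most $(3/2)^{K/8}/100$ satisfies $v_{\mu,\nu}(s_0)\le-H/16$ for one of the $K$ opponents $\nu$;*

*(c) some distribution $\sigma$ satisfies $p(\cdot|s,a^1,a^2)\le K^{O(1)}\sigma$ for all $(s,a^1,a^2)$.*

*Proof.* See Appendix B. □

**Remark 2.** The opponents hold no secret and do no planning. Each one repeats a fixed word of $\log_2K$ bits. In contrast, the guarantee of $\chi_2$ holds against all opponents. By (c), the concentrability coefficients $c_q(j)$ of [19] are polynomial in $K$ for all $j\ge1$.

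**Remark 3.** For $H=2K\log_2K$, the size bound is $2^{\Omega(H/\log H)}$. Sparse sampling [14] plays near-optimally with $2^{\tilde O(H)}$ simulator calls per move, and uses no periodic strategy. The exponent is thus optimal up to logarithmic factors.

### 3.3 Error Propagation and Memory

In the next result, the clock is good from every state and the transitions are deterministic.

**Theorem 2.** *Let $n\ge1$, $m\ge2$ and $H\ge10m$. There is a deterministic turn-based MG in which Player 1 has $m$ actions, and states and actions of Player 2 have $O(n+\log m)$ bits, such that:*

*(a) $v_{\chi_m}(s_0)=v^*(s_0)=0$, and $\chi_m$ has loss at most $2m$ from every state and phase;*

*(b) in the simulator model, for every $\pi$ with $k<m$ components and size at most $2^{n/2}/(8m)$, some opponent $\nu$ that always plays the same action obtains*
$$v_{\pi,\nu}(s_0)\le-\Big(1-\frac{k+1/2}{m}\Big)\frac H{10}.$$

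*Proof.* See Appendices C.1 and C.2. □

For $m=2$, the losses are at most $4$ and at least $H/40$. So Proposition 1(c) is tight, up to a constant, among strategies of this size.

Recall that approximate value iteration computes $v_k=\mathcal Tv_{k-1}+\epsilon_k$, with $\mu_k$ greedy for $v_{k-1}$.

**Corollary 1.** *Take the game of Theorem 2 with $m=2$, and let $\epsilon=4/H$. There is a run of approximate value iteration with $v_0=0$ and $\|\epsilon_k\|_\infty\le\epsilon$ in which, for all $k\ge H+5$, the unique greedy strategy $\mu_k$ always plays $k\bmod2$. NSVI with any even number of consecutive such strategies has loss at most $H\epsilon$ at every state. Every stationary strategy of size at most $2^{n/2}/16$ has loss at least $H^2\epsilon/160$ at $s_0$.*

*Proof.* See Appendix C.3. □

**Remark 4.** This answers one precise reading of the averaging question of [19]. No rule that combines the last strategies of NSVI into a small stationary strategy can improve the classical order $H^2\epsilon$ in all games. This includes rules whose weights depend on the state and on simulations.

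**Remark 5.** Suppose that one-way functions secure against polynomial-size circuits exist. Then for fixed $m$ and large $n$, Theorem 2 also holds with a public polynomial-size circuit as the simulator, against strategies of any fixed polynomial size (Appendix C.2).

### 3.4 Explicit Games

When the rules are a public circuit, the question is equivalent to a standard one in complexity theory.

**Theorem 3.** *Fix $\eta\in(0,1)$. The following statements are equivalent.*

*(a) PSPACE $\subseteq$ P/poly.*

*(b) For every explicit MG of size $N$, every $\pi$ of period $m$ and every $\epsilon>0$, some stationary $\mu$ with $v_\mu\ge v_\pi-\epsilon$ has size polynomial in $N$, $m$, $H$, $1/\epsilon$ and the size of $\pi$.*

*(c) For every explicit turn-based MG of size $N$ with two actions per player, in which $\chi_2$ has loss at most $H^\eta$ at every state, some stationary $\mu$ with $v_\mu\ge v_{\chi_2}-H/50$ has size polynomial in $N$ and $H$.*

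*Proof.* See Appendices D.1 and D.2. □

With a longer horizon, no assumption is needed.

**Theorem 4.** *Fix $m\ge2$ and $\eta\in(0,1)$. There are explicit turn-based MGs $G_n$, constructible in time polynomial in $n$, with $m$ actions for Player 1, two for Player 2 and $H=2^{O(n)}$, such that for all large $n$:*

*(a) $v_{\chi_m}(s_0)\ge-2^{-n}$, $v^*\le0$, and $\chi_m$ has loss at most $H^\eta$ at every state;*

*(b) if $\pi$ has $k<m$ components, whose action probabilities are computed by a deterministic program of at most $n/2$ bits in at most $2^n$ steps, then $v_\pi(s_0)\le-(1-k/m)H/10$.*

*Proof.* See Appendices D.1 and D.3. □

## 4 A Comparison

The table summarizes what it takes for a stationary strategy to compete with a periodic one.

| Setting | Cost of stationarity | Result |
|---|---|---|
| MDP, or one known small stationary opponent | Polynomial | Proposition 1 |
| Simulator, $K$ known stationary opponents | Size $2^{\Omega(K)}$ | Theorem 1 |
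| Simulator, deterministic game, $O(n)$-bit opponent actions | Size $2^{\Omega(n)}$, or loss multiplied by $\Omega(H)$ | Theorem 2 |
| Explicit game, polynomial horizon | Polynomial if and only if PSPACE $\subseteq$ P/poly | Theorem 3 |
| Explicit game of size $\mathrm{poly}(n)$, horizon $2^{O(n)}$ | More than $2^n$ steps for short deterministic programs | Theorem 4 |

The experiments of [19] suggested that evaluating a best response is the costly step in games. Our results give this observation a counterpart in complexity. By Proposition 1(a), evaluating best responses suffices to remove the clock. By the proof of Theorem 3, removing the clock can require solving any problem in PSPACE, even when the value at the initial state is known to be almost zero.

The results have several limits. Theorems 1 and 2 obtain their games by the probabilistic method and apply to simulator access. Theorem 3 shows that an unconditional explicit version at polynomial horizon would prove PSPACE $\not\subseteq$ P/poly. In Theorem 4, the time bound is superpolynomial in the description of the game, but not in $H$. Corollary 1 concerns the strategies returned by NSVI. It does not cover a player who can also query the value iterates, which in our example reveal the correct actions.

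## 5 Conclusion

In discounted zero-sum MGs, restricting to stationary strategies loses no value, but it can cost exponentially many bits or simulator calls. A clock of period 2 is enough to create the gap, and it creates no such gap in MDPs. Non-stationary strategies are therefore more than a device for improving error bounds: in some games, they reach a performance that no amount of training gives to a small stationary strategy.

Two questions remain. The first is whether a constant number of known opponents, in particular two, already forces a superpolynomial cost. The second is whether a measurable gap appears in natural games, since ours are designed for the proofs.

## A Proof of Proposition 1

(a) A minimum of averages is at least the average of the minima. Hence
$$\mathcal T_\mu\bar v\ge\sum_i\lambda(i|\cdot)\,\mathcal T_{\mu_i}\bar v\ge\sum_i\lambda(i|\cdot)\,\mathcal T_{\mu_i}v_{i+1}=\sum_i\lambda(i|\cdot)\,v_i\ge\bar v-g .$$
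Iterating $\mathcal T_\mu$ gives $v_\mu\ge\bar v-Hg$.

(b) At state $s$, estimate each $v_i(s)$ with $M=\lceil32H^4\ln(2m)/\epsilon^2\rceil$ rollouts of length $\lceil H\ln(4H^2/\epsilon)\rceil$. Then play the component with the largest estimate. The truncation bias is at most $\epsilon/(4H)$. By Hoeffding's lemma, the expected largest sampling error is at most $H\sqrt{2\ln(2m)/M}\le\epsilon/(4H)$. So $g\le\epsilon/H$, and (a) applies. Rounding errors are absorbed by halving $\epsilon$.

(c) We have $\mathcal T_{\mu_0}v^*\ge\mathcal T_{\mu_0}v_1=v_0\ge v^*-\epsilon$. Iterating $\mathcal T_{\mu_0}$ gives the claim. □

## B Proof of Theorem 1

Set $L=K/8$, $d=\log_2K$ and $N=\lfloor(3/2)^L/100\rfloor$.

### B.1 The game

The game has $L$ levels and carries a flag $f\in\{0,1\}$, initially $0$. After level $L$, it enters an absorbing state with reward $-f$ per step. All other rewards are zero. Each level proceeds as follows.

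1. In one step, chance chooses the *type* of the level uniformly from {recorded, forgotten}.
2. For $i=1,\dots,d$: Player 2 plays a bit $u_i$, the game idles for $u_i$ steps, Player 1 plays a bit $a_i$, and the game idles for $a_i$ steps.
3. Player 2 plays bits $u'_1,\dots,u'_d$. One idle step is added if $d$ is even.

At the end of the level, the flag is updated from the words $u,a,u'$:

| Type | Condition | New flag |
|---|---|---|
| recorded | $a\ne u$ | $1$ |
| recorded | $a=u$ and $a=u'$ | $f$ |
| recorded | $a=u$ and $a\ne u'$ | $0$ |
| forgotten | $a\ne u'$ | $f$ |
| forgotten | $a=u'$ | $0$ |

The table has the following property.

**(P)** *For every $(u,a,u')$, at least one of the two types makes the new flag independent of $f$.*

Indeed, take the forgotten type if $a=u'$, and the recorded type otherwise.

The *plain part* $x$ of a state holds the level, the position within the level, and the bits of $a$ and $u'$ played so far in that level. The position at which Player 1 plays $a_i$ is the same for both values of $u_i$.

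The *encoded part* $h$ holds the flag, the type and a register of $d$ bits. The register is cleared at each new level. It stores the bits of $u$ in a recorded level and stays zero in a forgotten one. Thus $h$ takes $4K$ values.

Let $R=7(N+1)$, and let $J$ be the least power of two with $J\ge32R(2N+1)^2$. For each $x$ independently, draw a uniform bijection $\phi_x$ from the pairs $(h,j)$, $j\in[J]$, to the set of *names* $[4KJ]$. The state is $(x,\phi_x(h,j))$, where the index $j$ is redrawn uniformly at every transition. This is a block structure in the sense of [8]. Only $s_0$ and the two absorbing states are not encoded.

Once the bijections are fixed, this is a fully observed MG with states of $O(K)$ bits. There are $K^{O(1)}J$ encoded states, and a transition gives each of them probability at most $1/J$. To get (c), let $\sigma$ put mass $1/4$ on each of the three other states and spread the rest uniformly.

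Suppose that a level starts at an even time and Player 1 follows $\chi_2$. By induction on $i$, the bit $u_i$ is played at an odd time and $a_i$ at a time of parity $u_i$. So $a=u$, and the next level also starts at an even time. The flag therefore stays $0$ against every opponent. This proves (a).

### B.2 The first bit cannot be read

A *trial* for a circuit is the following experiment. Draw $u_1$ uniformly. Sample the state at which Player 1 plays $a_1$ in level 1, given that this level is recorded. Run the circuit on this *challenge state*. The trial succeeds if the output is $u_1$.

**Lemma 1.** *For some choice of the bijections, every circuit of size at most $N$ succeeds with probability at most $5/8$.*

*Proof.* Fix a circuit, and run $R$ trials that are independent given the bijections. We show that, given everything sampled in earlier trials, each trial succeeds with probability at most $9/16$.

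*Step 1: names carry no information.* Sample the bijections as they are needed. A new pair $(h,j)$ receives a uniform unused name. When the circuit submits an unused name, its pair is drawn uniformly, and redrawn if it is already taken.

A trial draws at most $2N+1$ indices, not counting redraws. The probability that one of them equals an index already in use is at most $R(2N+1)^2/J\le1/32$.

Until that happens, the trial coincides with an ideal trial. In the ideal trial, the challenge and every encoded state returned by the simulator get a uniform unused name, whatever their encoded parts. Unused names submitted by the circuit get independent uniform encoded parts. The bit $u_1$ can then affect only the descendants of the challenge in the forest of simulator calls. Among these descendants, it can be observed only through the absorbing states.

*Step 2: lazy evaluation.* Consider the descendants of the challenge in the ideal trial. Call one a *flag node of depth $t$* if it is produced by the last transition of level $t$. For $t\ge2$, call one a *type node of depth $t$* if it is produced by the chance move of level $t$.

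Each flag node of depth $t\ge2$ is a child of one type node of depth $t$, through words $(u,a,u')$ chosen by the circuit. Each type node of depth $t$ has one parent, a flag node of depth $t-1$.

We postpone drawing types and computing flags until they are needed. Flag nodes of depth $L$ are evaluated as soon as they are produced. To evaluate a flag node of depth $t\ge2$, draw the type of its type node, if this has not been done yet. Then evaluate the parent only if the relevant entry of the table is $f$. Results are stored, so no node is evaluated twice.

This procedure does not change the law of the trial. It consults $u_1$ only when a flag node of depth $1$ is evaluated.

*Step 3: counting evaluations.* Let $C_t$ be the number of evaluated flag nodes of depth $t$. For $t\ge2$, let $A$ be the number of type nodes of depth $t$ that have an evaluated child. Among them, let $A_1$ count those that need their parent for their first evaluated child. Let $A_2$ count those that need it only for a later child. Then
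$$C_{t-1}\le A_1+A_2,\qquad A_1+A_2\le A,\qquad C_t\ge A+A_2 .$$
A type is drawn after the words of the first evaluated child have been fixed. So (P) gives $E[A_1]\le E[A]/2$. It follows that
$$3E[C_{t-1}]\le E\big[2A_1+(A_1+A_2)+2A_2\big]\le2E[A+A_2]\le2E[C_t].$$
Since $C_L\le N$, we obtain $P(C_1\ge1)\le N(2/3)^{L-1}\le0.015$.

Until $u_1$ is consulted, the run is independent of it. The conditional probability of success is thus at most $1/2+0.015+1/32<9/16$.

*Step 4: all circuits at once.* This step uses the many-instance technique of [13, 5]. Let $\theta(\phi)$ be the probability of success given the bijections. We have shown that $E[\theta^R]\le(9/16)^R$. By Markov's inequality,
$$P(\theta>5/8)\le0.9^{\,7(N+1)}<2^{-(N+1)}.$$
There are fewer than $2^{N+1}$ circuits of size at most $N$, so a union bound concludes. □

### B.3 The opponents

Fix bijections as in Lemma 1. For $u\in\{0,1\}^d$, let $\nu_u$ play the word $u$ in both steps 2 and 3 of every level. It reads only the position, so it is stationary. Against $\nu_u$, the flag can go from $1$ to $0$ only in a forgotten level with $a=u$.

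Let $\mu$ be stationary of size at most $N$, and draw $u$ uniformly. By Lemma 1, the flag is $1$ after level 1 with probability at least $\frac12\cdot\frac38=\frac3{16}$.

Now suppose that level $t$ starts with flag $1$ and is forgotten. At each of Player 1's decisions in that level, the encoded part is the same fixed value and the index is fresh. So the word $a$ has a law $\lambda_t$ that does not depend on $u$ or on earlier levels. The probability that the flag goes from $1$ to $0$ at level $t$ is therefore at most $\frac12E_u[\lambda_t(u)]=\frac1{2K}$.

The final flag is thus $1$ with probability at least $\frac3{16}-\frac L{2K}=\frac18$, and the same bound holds for some fixed $u$. Absorption takes at most $L(5d+2)\le H/2$ steps, and $\gamma^{H/2}\ge1/2$. Hence $v_{\mu,\nu_u}(s_0)\le-H/16$. □

## C Proofs of Theorem 2 and Corollary 1

### C.1 A game built from a referee

Let $\beta$ map strings $y$ to $\{0,\dots,m-1\}$. A *referee for $\beta$ with error $\delta$* is a test of pairs $(y,b)$, played by Player 2 and chance. Player 2 can make it accept $(y,\beta(y))$ with probability one. It accepts any other pair with probability at most $\delta$, whatever Player 2 does.

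Let $\ell$ be a multiple of $m$ such that choosing a pair and testing it takes exactly $\ell$ steps, after padding. The game repeats the following round from $s_0$.

1. **Claim** ($\ell$ steps). Player 2 chooses $(y,b)$, which is tested. On rejection, the game returns to $s_0$.
2. **Delay** ($b$ steps). The game moves through the states $(y,b),(y,b-1),\dots,(y,0)$, which hold nothing else.
3. **Answer** (one step). At $(y,0)$, Player 1 chooses $a\in\{0,\dots,m-1\}$.
4. **Challenge** ($\ell$ steps). Player 2 chooses $b'$. The challenge succeeds if $b'\ne a$ and $(y,b')$ is accepted.
5. **Penalty** ($\ell$ steps). The reward is $-1$ per step if the challenge succeeded.
6. **Padding** ($m-1-a$ steps). The game then returns to $s_0$.

All other rewards are zero, so $v^*\le0$. The states of stages 4 to 6 record $a$ and the time since the answer.

**Lemma 2.** *(a) We have $v_{\chi_m}(s_0)\ge-\delta H$. From every state and phase, $\chi_m$ has value at least $-2\ell-\delta H$.*

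*(b) Let $H\ge10\ell$. Suppose that, for some $y$, every component of $\pi$ answers $\beta(y)$ at $(y,0)$ with probability at most $1-q$. Let $\nu$ claim and challenge with $(y,\beta(y))$ in every round. Then $v_{\pi,\nu}(s_0)\le-qH/10$.*

*Proof.* (a) Call a round *synchronized* if it starts at a multiple of $m$. If $\chi_m$ answers $a$ at time $t$, then $a\equiv t$ and the next round starts at time $t+2\ell+m-a\equiv0\pmod m$. A rejected claim does not change the phase. So every round after the first answer is synchronized.

In a synchronized round, $\chi_m$ answers $a=b$. A penalty then requires a false claim to be accepted if $b\ne\beta(y)$, and a false challenge to be accepted otherwise. This has probability at most $\delta$. The $i$-th synchronized round starts no earlier than time $(i-1)\ell$, so these rounds cost at most
$$\delta\sum_{i\ge1}\sum_{j=0}^{\ell-1}\gamma^{(i-1)\ell+j}=\delta H .$$
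From $s_0$ at phase $0$, all rounds are synchronized. From any other start, there are at most two further penalties: one in the round in progress, and one in the round of the first answer.

(b) Each round is penalized with probability at least $q$ and lasts at most $5\ell$ steps. The expected discounted penalty is therefore at least
$$q\ell\sum_{i\ge1}\gamma^{5\ell i}=q\ell\Big(\frac1{1-\gamma^{5\ell}}-1\Big)\ge q\Big(\frac H5-\ell\Big)\ge\frac{qH}{10}.\qquad\square$$

### C.2 Proof of Theorem 2

For each $y\in\{0,1\}^n$, draw $\beta(y)$ and a password $x(y)\in\{0,1\}^n$, all uniformly and independently. The referee idles for $m-1$ steps. Player 2 then plays a triple $(y,b,x)$, which is accepted if $(b,x)=(\beta(y),x(y))$. In a challenge, $y$ must also be the current string. Thus $\ell=m$ and $\delta=0$, and Lemma 2(a) gives part (a).

Let $N=\lfloor2^{n/2}/(8m)\rfloor$, which we may assume positive, and let $R=4m(N+1)\le2^n$. Fix $R$ distinct strings and a circuit of size at most $N$. Run the circuit once at $(y,0)$ for each of these strings, each time with a uniformly chosen component. This makes at most $RN$ simulator calls, and each call tests at most one triple.

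Condition on all coins and on the secrets of all other strings. For each of the $R$ strings, record the number of the first call that tests its valid triple, or record that there is none. This record determines every reply of the simulator, and hence the whole run. In particular, it determines the secrets of the $F$ strings that were found and the answers given at the others.

A given record together with $R$ correct answers thus has probability at most $(m2^n)^{-F}m^{-(R-F)}$. Summing over records and using $RN\le8mN^2\le2^n/(8m)$,
$$P(\text{all answers are correct})\le\Big(\frac{1+RN2^{-n}}m\Big)^R\le\Big(\frac{1+1/(8m)}m\Big)^R .$$

Let $\theta=(1+1/(2m))/m$. Consider the event, over the secrets, that the circuit succeeds with probability at least $\theta$ at each of the $R$ strings. By Markov's inequality, its probability is at most
$$\Big(\frac{1+1/(8m)}{1+1/(2m)}\Big)^R\le e^{-R/(4m)}=e^{-(N+1)} .$$

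By a union bound, we can fix secrets for which every circuit has success probability below $\theta$ at some $y$. This probability is an average over $k$ components. So each component answers $\beta(y)$ with probability at most $k\theta\le(k+1/2)/m$. Part (b) follows from Lemma 2(b), with the opponent that always plays $(y,\beta(y),x(y))$. □

*Proof of Remark 5.* We use Naor's commitment [17]. By [12], the assumption gives a generator $G:\{0,1\}^n\to\{0,1\}^{3n}$ whose output polynomial-size circuits cannot distinguish from uniform. Choose $r_0,\dots,r_{m-1}$ so that the sets $\mathrm{Im}(G)\oplus r_b$ are disjoint. A random choice fails with probability at most $m^22^{-n}$.

The referee accepts $(y,b,x)$ if $y=G(x)\oplus r_b$. This defines $\beta$ on the union of these sets, and all other strings are always rejected, so Lemma 2 still applies. For uniform $(b,x)$, a polynomial-size circuit guesses $b$ from $y$ with probability at most $1/m+o(1)$. For large $n$, some $y$ therefore has success probability below $\theta$, and we conclude as above. □

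### C.3 Proof of Corollary 1

Here $m=\ell=2$. We give each state a parity $\kappa$:

- the two claim states have parities $0$ and $1$;
- the state $(y,j)$ has parity $\beta(y)-j$;
- the $i$-th state after an answer $a$ has parity $a+i$.

Every transition flips $\kappa$, except for a wrong answer.

The value $v^*$ vanishes outside the challenge and penalty stages, which together last four steps. Hence $\mathcal T^40=v^*$. A wrong answer costs $\Pi=\gamma^3(1+\gamma)$. Let $c=\Pi/\gamma^2\le2$.

Run four exact iterations and set $c_4=0$. For $k\ge5$, define
$$c_k=\min(c,\gamma c_{k-1}+\epsilon),\qquad v_k=v^*+c_k\mathbf 1[\kappa\equiv k].$$
Outside the answer states, $\mathcal Tv_{k-1}=v^*+\gamma c_{k-1}\mathbf 1[\kappa\equiv k]$. At $(y,0)$, the backup of action $a$ is
$$-\Pi\,\mathbf 1[a\ne\beta(y)]+\gamma c_{k-1}\mathbf 1[a\equiv k].$$
So the error $v_k-\mathcal Tv_{k-1}$ takes the following values:

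- $c_k-\gamma c_{k-1}\in[0,\epsilon]$ at states with $\kappa\equiv k$;
- $-(\gamma c_{k-1}-\Pi)_+$ at the other answer states, which has magnitude at most $\gamma(1-\gamma)c\le\epsilon$;
- $0$ elsewhere.

Since $c_{4+j}=\min(c,4(1-\gamma^j))$, we have $c_{k-1}=c$ for $k\ge H+5$. Then $\gamma c>\Pi$, so the unique greedy action is $k\bmod2$.

A cycle through an even number of these strategies is $\chi_2$ started at some phase, and loses at most $4=H\epsilon$. By Theorem 2(b), a stationary strategy of size at most $2^{n/2}/16$ loses at least $H/40=H^2\epsilon/160$. □

## D Proofs of Theorems 3 and 4

### D.1 A referee with small states

The next lemma follows from standard arithmetization [16, 21, 9]. The link between stochastic games and space-bounded proofs goes back to Condon [6]. We include the protocol because the size of its state matters.

**Lemma 3.** *Suppose that the relation $\beta(y)=b$, for $|y|=n$, is decided by an alternating machine in polynomial space and in time $D$, where $D$ is polynomial or $2^{O(n)}$. Then $\beta$ has a referee with error $2^{-n^2}$, length $D\cdot\mathrm{poly}(n)$ and two actions for Player 2. Its states have $\mathrm{poly}(n)$ bits and its transitions are computable in polynomial time.*

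*Proof.* Normalize the machine so that binary existential and universal moves alternate, starting with an existential one. Take $D$ even and let halting configurations repeat. Encode configurations by $w=\mathrm{poly}(n)$ bits, the first of which signals acceptance. Each bit of the two successor maps $f_0,f_1$ has a Boolean formula of polynomial size. Define
$$W_0(x)=x_1,\qquad W_t(x)=1-W_{t-1}(f_0(x))\,W_{t-1}(f_1(x)).$$
Two steps of this recursion compute an OR of ANDs. So the machine accepts from its initial configuration $x^0$ exactly when $W_D(x^0)=1$.

Let $\mathbb F$ be a finite field of characteristic two. Arithmetizing the formulas turns $f_0,f_1$ into polynomial maps of polynomial degree that can be evaluated in polynomial time. Let $\hat W_t$ be the multilinear extension of $W_t$, and let $\mathrm{eq}(z,x)=\prod_i\big(z_ix_i+(1-z_i)(1-x_i)\big)$. Then
$$\hat W_t(z)=\sum_{x\in\{0,1\}^w}\mathrm{eq}(z,x)\Big(1-\hat W_{t-1}(f_0(x))\,\hat W_{t-1}(f_1(x))\Big).$$
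The summand has degree at most $\Delta=\mathrm{poly}(n)$ in $x$.

The referee holds an assertion $\hat W_t(z)=c$, starting with $\hat W_D(x^0)=1$. It lowers $t$ by one as follows.

1. Run the sum-check protocol [16]. In $w$ public-coin rounds, it reduces the assertion to an asserted value $c'$ of the summand at a point $\xi\in\mathbb F^w$. Honest play keeps a true assertion true. A false one is rejected or stays false, except with probability $w\Delta/|\mathbb F|$.
2. Player 2 sends a univariate polynomial $h$ of degree at most $w$. It is supposed to be the restriction of $\hat W_{t-1}$ to the line $\Lambda(\alpha)=f_0(\xi)+\alpha(f_1(\xi)-f_0(\xi))$. The referee checks that $\mathrm{eq}(z,\xi)(1-h(0)h(1))=c'$.
3. Chance draws $\alpha\in\mathbb F$. The new assertion is $\hat W_{t-1}(\Lambda(\alpha))=h(\alpha)$.

If $c'$ is false and the check passes, then $h$ differs from the true restriction. The new assertion is then false, except with probability $w/|\mathbb F|$. At $t=0$, the referee checks that $z_1=c$.

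True pairs are always accepted under honest play. False pairs are accepted with probability at most $Dw(\Delta+1)/|\mathbb F|$, which is at most $2^{-n^2}$ for a field whose elements have $\mathrm{poly}(n)$ bits. Messages are sent one bit at a time. Besides the tested pair, the state keeps only a step counter, the current assertion, the messages and coins for the current $t$, and a rejection bit. □

In the rest of this appendix, we use the game of Appendix C.1 with this referee and $H=(10\ell)^{\lceil1/\eta\rceil}$. For large $n$, we have $\delta H\le2^{-n}$. By Lemma 2(a), $v_{\chi_m}(s_0)\ge-2^{-n}$, and the loss of $\chi_m$ is at most $2\ell+1\le H^\eta$ at every state.

### D.2 Proof of Theorem 3

*(a) implies (b).* Evaluate the game truncated at depth $O(H\log(H/\epsilon))$ by depth-first recursion. At each node, enumerate the actions and the coins, solve the matrix game by linear programming, and round the result. This computes a function $v$ with $\|v-v^*\|_\infty\le\epsilon/(8H)$ in space polynomial in $N$, $H$ and $1/\epsilon$.

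In the same space, compute dyadic action probabilities $\mu$ with $\mathcal T_\mu v\ge\mathcal Tv-\epsilon/(2H)$. Then $\mathcal T_\mu v^*\ge v^*-\epsilon/H$, so $v_\mu\ge v^*-\epsilon\ge v_\pi-\epsilon$.

With $\lceil H\rceil$ and $\lceil1/\epsilon\rceil$ written in unary, the bits of these probabilities form a language in PSPACE. By (a), they have circuits of polynomial size.

*(b) implies (c).* This is a special case.

*(c) implies (a).* Let $\beta$ be the indicator function of a language in PSPACE. Alternating polynomial time equals PSPACE [3], so Lemma 3 applies with polynomial $D$. With $m=2$, the resulting game has polynomial size and horizon, and satisfies the hypotheses of (c).

We obtain a stationary $\mu$ of polynomial size with $v_\mu(s_0)\ge-2^{-n}-H/50\ge-H/40$ for large $n$. By Lemma 2(b), for every $y$ it answers $\beta(y)$ at $(y,0)$ with probability at least $3/4$. The majority of $O(n)$ independent runs errs with probability below $2^{-n}$. Some fixed choice of coins is therefore correct for all $y$, which puts the language in P/poly. □

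### D.3 Proof of Theorem 4

Encode the state $(y,0)$ as the string $0y$, and all other states as strings beginning with $1$. This convention does not depend on $\beta$.

We define $\beta$ by diagonalization. Read $y\in\{0,1\}^n$ as a padded description of a program and an integer $k<m$. For $i=1,\dots,k$, run the program on $(0y,i)$ for $2^n$ steps. If the runs return probability vectors $p_1,\dots,p_k$, let $\beta(y)$ be the first minimizer of $b\mapsto\sum_ip_i(b)$. In all other cases, let $\beta(y)=0$.

The function $\beta$ is computable in time $2^{O(n)}$. By [3], its graph is decided in alternating space $O(n)$ and time $2^{O(n)}$. Appendix D.1 then gives the games $G_n$ and part (a).

For large $n$, every program of at most $n/2$ bits, together with any $k<m$, is described by some $y\in\{0,1\}^n$. If the program runs within $2^n$ steps, then for every component $i$,
$$p_i(\beta(y))\le\sum_{j=1}^kp_j(\beta(y))\le\frac km .$$
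Lemma 2(b) with $q=1-k/m$ gives part (b). □
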